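# SHARP STEP SIZE CONDITIONS FOR CUTTER MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration of Aoyama and Kohsaka for finite families of demiclosed cutter mappings of type (P) with a common fixed point, allowing any prescribed positive step sizes $\beta_n$. In $\ell_p$, where $1<p<\infty$ and $p\ne2$, it always converges weakly to a common fixed point if and only if $\sum\beta_n=\infty$ and
$$\sum[\beta_n-2(p-1)]_+^2<\infty\quad(p<2),\qquad \sum\beta_n^{p/(p-2)}<\infty\quad(p>2).$$
For nonincreasing step sizes in a smooth, strictly convex, and reflexive space of dimension at least two, we determine when all orbits are bounded, up to an absolute constant factor in the step sizes. We also find the exact range of power-type parameters for the Halpern version in $L_p$, $p\ne 2$.

*Key words and phrases.* Cutter mapping of type (P), step size, modulus of convexity, subgradient projection.

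## 1. Introduction

This paper has two purposes. The first is to extend the convergence theorems of Aoyama and Kohsaka [5, Section 3] to a larger class of step sizes and spaces. The second is to construct divergent orbits which show where such extensions must stop.

Let $E$ be a smooth, strictly convex, and reflexive Banach space with normalized duality mapping $J$. Following Kimura and Saejung [10], we call $T\colon E\to E$ a cutter mapping of type (P) if its fixed point set $\mathcal F(T)$ is nonempty and
$$\langle Tx-u,J(x-Tx)\rangle\ge0\qquad(x\in E,\ u\in\mathcal F(T)).\tag{1.1}$$
We write $\hat{\mathcal F}(T)$ for the set of weak limits of sequences $\{z_n\}$ with $z_n-Tz_n\to0$. A finite family $\{T_i\}_{i=1}^m$ of such mappings is *admissible* if $\hat{\mathcal F}(T_i)=\mathcal F(T_i)$ for all $i$ (demiclosedness) and $F=\bigcap_i\mathcal F(T_i)\neq\emptyset$. Given positive numbers $\beta_n$, put
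$$S_{i,n}=J^{-1}\big(J-\beta_nJ(I-T_i)\big),\qquad U_n=S_{1,n}\cdots S_{m,n}.$$
We study the iterations
$$x_{n+1}=U_nx_n,\tag{1.2}$$
$$x_{n+1}=J^{-1}\big(\alpha_nJv+(1-\alpha_n)JU_nx_n\big).\tag{1.3}$$

Building on [4], Aoyama and Kohsaka [5, Theorems 3.3 and 3.4] proved weak convergence of (1.2) and strong convergence of (1.3). Their space is uniformly smooth and 2-uniformly convex, with $J$ weakly sequentially continuous. Their step size is a constant $\beta<2/\mu_E^2$, where $\mu_E$ is the 2-uniform convexity constant. In $L_p$ with $p<2$, this bound equals $2(p-1)$ by [7]. For $p>2$, the space $L_p$ is not 2-uniformly convex.

Let $\delta_E$ be the modulus of convexity of $E$. Our results are expressed through the functions
$$\omega_E(\beta)=\sup_{0\le\varepsilon\le2}\big(\beta\varepsilon^2-\delta_E(\varepsilon)\big),\qquad
\omega_p(\beta)=\begin{cases}[\beta-2(p-1)]_+^2&(1<p<2);\\ \beta^{p/(p-2)}&(2<p<\infty).\end{cases}$$

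- In $\ell_p$, $p\neq2$, the iteration (1.2) converges weakly to a point of $F$ for all admissible families and initial points if and only if $\sum\beta_n=\infty$ and $\sum\omega_p(\beta_n)<\infty$ (Theorem 5.3). No regularity of $\{\beta_n\}$ is assumed.
- If $\dim E\ge2$ and $\{\beta_n\}$ is nonincreasing, then $\sum\omega_E(\beta_n)<\infty$ is sufficient, and $\sum\omega_E(\beta_n/1200)<\infty$ is necessary, for all such orbits to be bounded (Theorems 3.3 and 4.4).
- For regular step sizes in $L_p$, $p\ne2$, a single subgradient projection in two variables shows that $\omega_p$ cannot be improved, for either iteration (Theorem 6.1 and Corollary 6.2).

For example, in $\ell_p$ with $p<2$, the endpoint $\beta=2(p-1)$ is allowed, although the endpoint $\beta=2$ fails in Hilbert spaces. The steps $2(p-1)+n^{-b}$ are allowed exactly when $b>1/2$. For $p>2$, the steps $n^{-b}$ are allowed exactly when $1-2/p<b\le1$.

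Earlier methods avoid 2-uniform convexity by computing the step from the current residual [14] or by taking Bregman projections onto cuts [8, 11]. Our lower bounds concern prescribed steps and do not apply to those methods. Prescribed steps tied to a modulus of smoothness appear in the work of Alber, Iusem, and Solodov [1] on subgradient methods. Estimating the error of each step by the modulus of $E^*$ alone would lead here to the stronger requirement $\sum\beta_n^{p/(p-1)}<\infty$ for $p>2$. In smooth convex minimization, occasional very long steps can be useful [2], whereas Theorem 5.3 excludes them for cutter mappings in $\ell_p$, $p\neq 2$. We know of no earlier characterization of the step size sequences for (1.2) in these spaces.

Section 2 collects the tools. Section 3 contains the convergence theorems. Unbounded orbits are constructed for general spaces in Section 4 and for $\ell_p$ in Section 5. Section 6 deals with subgradient projections.

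## 2. Preliminaries

From now on, $E$ is a real, smooth, strictly convex, and reflexive Banach space of dimension at least two. The symbol $L_p$ denotes a real space $L_p(\mu)$ of dimension at least two, where $1<p<\infty$ and $p\ne2$. We put $q=p/(p-1)$, so that $(p-1)(q-1)=1$. We use the notation
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
$$\delta_E(\varepsilon)=\inf\{1-\|x+y\|/2:\|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\},$$
$$\rho(\tau)=\sup\{(\|f+\tau h\|+\|f-\tau h\|)/2-1:f,h\in E^*,\ \|f\|=\|h\|=1\}.$$
For a nonempty closed convex set $C$, the generalized projection $Q_Cv$ minimizes $\phi(\cdot,v)$ on $C$. It satisfies $\langle z-Q_Cv,Jv-JQ_Cv\rangle\le0$ for all $z\in C$; see [9]. The set $F$ of an admissible family is closed and convex [5, Lemma 3.2].

Lindenstrauss's formula [12, Section 1.e] states that $\rho(\tau)=\sup_{0\le\varepsilon\le2}(\tau\varepsilon/2-\delta_E(\varepsilon))$. Hence
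$$\rho(\tau)\le\omega_E(\beta)+\frac{\tau^2}{16\beta}\qquad(\tau\ge0,\ \beta>0).\tag{2.1}$$
If $E$ is uniformly convex, then $J^{-1}$ is uniformly continuous on bounded sets. The next three results are also known.

**Lemma 2.1** ([9]). *Let $E$ be uniformly convex. If $\{x_n\}$ and $\{y_n\}$ are bounded and $\phi(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

**Lemma 2.2** ([15]). *Let $s_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\limsup c_n\le0$. If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nc_n$ for large $n$, then $s_n\to0$.*

**Lemma 2.3** (Gołąb; see [13]). *The unit circle of a normed plane has length at most $8$. Thus any two unit vectors of $E^*$ are joined by an arc of length at most $4$ in the unit sphere.*

The duality mapping of $\ell_p$ is not weakly sequentially continuous, so we need the following form of Opial's argument.

**Lemma 2.4.** *Suppose that $E=\ell_p$ or that $J$ is weakly sequentially continuous. Let $\{x_n\}$ be bounded, and suppose that $\lim\phi(u,x_n)$ exists for every weak cluster point $u$. Then $\{x_n\}$ converges weakly.*

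*Proof.* Let $y_n\rightharpoonup y$ and $z_n\rightharpoonup z$ be subsequences. The sequence $\langle y-z,Jx_n\rangle$ converges. If $J$ is weakly sequentially continuous, this gives $\langle y-z,Jy-Jz\rangle=0$, and hence $y=z$.

Let $E=\ell_p$. We may assume that
$$Jy_n\rightharpoonup y^*,\quad Jz_n\rightharpoonup z^*,\quad\|y_n\|\to r,\quad\|z_n\|\to s,\quad\|y_n-y\|\to a,\quad\|z_n-z\|\to b.$$
If $a=0$, then $\phi(y,x_n)\to0$ and $x_n\to y$. The case $b=0$ is the same. Otherwise, put $\kappa_1=r^2-\langle y,y^*\rangle$ and $\kappa_2=s^2-\langle z,z^*\rangle$. By symmetry, assume $\kappa_2/b\le\kappa_1/a$.

Set $w_n=z+(b/a)(y_n-y)$. In $\ell_p$ we have $\|w_n\|^p\to\|z\|^p+b^p=s^p$. The hypothesis gives $r^2-2\langle z,y^*\rangle=s^2-2\langle z,z^*\rangle$, so
$$\lim\phi(w_n,y_n)=s^2+r^2-2\langle z,y^*\rangle-\frac{2b}{a}\kappa_1=2\kappa_2-\frac{2b}{a}\kappa_1\le0.$$
By Lemma 2.1, $w_n-y_n\to0$. Taking weak limits gives $z=y$. □

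If $e_1,e_2,\dots$ are disjointly supported unit vectors of $L_p$, then $Je_1,Je_2,\dots$ are disjointly supported unit vectors of $L_q$. In these coordinates, $J$ acts as the duality mapping of $\ell_p$. Computations in $\ell_p^d$ therefore transfer to every $L_p$ of dimension at least $d$.

We use the following isometric copy $X_p$ of $\ell_p^2$:
$$\|(s,y)\|^p=\tfrac12\big(|s+y|^p+|s-y|^p\big)\quad(p<2),\qquad\|(s,y)\|^p=|s|^p+|y|^p\quad(p>2).$$
The dual norm is given by the same expression with exponent $q$. Let $N(\tau)$ be the dual norm of $(1,\tau)$, and write $J^{-1}(1,\tau)=(s(\tau),y(\tau))$. Then $y=NN'$, and $s(\tau)\to1$ as $\tau\downarrow0$. Direct differentiation and Taylor expansion give
$$y(\tau)=\begin{cases}(q-1)\tau-\frac13q(q-1)(q-2)\tau^3+O(\tau^5)&(p<2);\\ N(\tau)^{2-q}\tau^{q-1}&(p>2).\end{cases}\tag{2.2}$$

## 3. Convergence theorems with variable step sizes

In this section, we estimate how much one step can increase $\phi(u,\cdot)$ and derive two convergence theorems.

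We begin by adding a quartic remainder to the sharp 2-uniform smoothness inequality of $L_q$; see [7] for the inequality without remainder.

**Lemma 3.1.** *Let $q>2$ and $c_q=\min\{1/8,(q-2)/512\}$. If $f,h\in L_q=L_p^*$ and $h\ne0$, then*
$$\|f+h\|^2\le\|f\|^2+2\langle J^{-1}f,h\rangle+(q-1)\|h\|^2-\frac{c_q\|h\|^4}{(\|f\|+\|h\|)^2}.$$

*Proof.* Put $H=\|h\|$ and $R=\|f\|+\|h\|$. If $f$ and $h$ are linearly dependent, the left side equals $\|f\|^2+2\langle J^{-1}f,h\rangle+H^2$, and the claim follows.

Otherwise, $M(t)=\|f+th\|$ is positive and of class $C^2$. Differentiating $M^q$ twice and using Hölder's inequality, we get $MM''+(q-1)M'^2\le(q-1)H^2$. Thus $\psi=M^2/2$ satisfies
$$D(t):=(q-1)H^2-\psi''(t)\ge(q-2)M'(t)^2\ge(q-2)\psi'(t)^2/R^2\qquad(0\le t\le1).$$
By Taylor's formula,
$$\|f\|^2+2\langle J^{-1}f,h\rangle+(q-1)H^2-\|f+h\|^2=2\int_0^1(1-t)D(t)\,dt\ge\int_0^{1/2}D(t)\,dt=:L.$$
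If $L\ge H^2/8$, we are done, since $H\le R$. If not, then for $0\le t\le1/4$,
$$\psi'(t+\tfrac14)-\psi'(t)\ge(q-1)H^2/4-L\ge H^2/8.$$
Hence $\psi'(t)^2+\psi'(t+\frac14)^2\ge H^4/128$. Integration over $[0,1/4]$ gives $L\ge(q-2)H^4/(512R^2)$. □

For the rest of this section, *either $\omega=\omega_E$, or $E=L_p$ and $\omega=\omega_p$.*

**Lemma 3.2.** *There are $\eta,K>0$ with the following property. Let $T\colon E\to E$ be a cutter mapping of type (P), $u\in\mathcal F(T)$, $x\in E$, and $\Lambda=1+\|u\|+\|x\|$. If $\omega(\beta)\le\eta$, then $\beta\le2$ and $S=J^{-1}(J-\beta J(I-T))$ satisfies*
$$\phi(u,Sx)+\frac{\beta\|x-Tx\|^4}{K\Lambda^2}\le\phi(u,x)+K\omega(\beta)\Lambda^2.$$

*Proof.* Put $d=\|x-Tx\|$, $f=Jx$, and $h=\beta J(x-Tx)$. We may assume $d>0$. By (1.1), $\langle x-u,h\rangle\ge\beta d^2$. Hence $d\le\Lambda$ and
$$\phi(u,Sx)-\phi(u,x)\le\phi(x,Sx)-2\beta d^2,\qquad\phi(x,Sx)=\|f-h\|^2-\|f\|^2+2\langle x,h\rangle.\tag{3.1}$$

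First let $\omega=\omega_E$. Since $\omega_E(\beta)\ge4\beta-1$, the choice $\eta=1$ forces $\beta\le1/2$. For $x\ne0$, the definition of $\rho$ and the inequality $\|f+h\|\ge\|f\|+\langle x,h\rangle/\|f\|$ give
$$\|f-h\|-\|f\|\le2\|f\|\rho(\|h\|/\|f\|)-\langle x,h\rangle/\|f\|.$$
Also, $\|f-h\|^2-\|f\|^2\le2\|f\|(\|f-h\|-\|f\|)+\|h\|^2$. By (2.1),
$$\phi(x,Sx)\le4\omega_E(\beta)\|x\|^2+(\beta/4+\beta^2)d^2.$$
This holds for $x=0$ as well. Thus $\phi(u,Sx)-\phi(u,x)\le4\omega_E(\beta)\Lambda^2-\beta d^2$, which suffices because $d\le\Lambda$.

If $E=L_p$ with $p>2$, Clarkson's inequality gives $\delta_E(\varepsilon)\ge\varepsilon^p/(p2^p)$. Hence $\omega_E$ is at most a constant multiple of $\omega_p$, and the first case applies.

Finally, let $E=L_p$ with $p<2$. Taking $\eta=(4-2p)^2$ forces $\beta\le2$. By (3.1) and Lemma 3.1,
$$\phi(u,Sx)-\phi(u,x)\le(q-1)\big(\beta-2(p-1)\big)\beta d^2-\frac{c_q\beta^4d^4}{9\Lambda^2}.$$
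For $\beta\le p-1$, the right side is at most $-\beta d^2$. For $p-1<\beta\le2$, put $c=c_q(p-1)^4/9$. The right side is then at most
$$2(q-1)\omega_p(\beta)^{1/2}d^2-\frac{cd^4}{\Lambda^2}\le\frac{2(q-1)^2}{c}\omega_p(\beta)\Lambda^2-\frac{cd^4}{2\Lambda^2}.$$
The assertion follows in both cases. □

**Theorem 3.3.** *Let $\{T_i\}$ be admissible, $\sum\omega(\beta_n)<\infty$, and $\{x_n\}$ given by (1.2). Then the following hold:*

(i) *$\{x_n\}$ is bounded;*

(ii) *if $E$ is uniformly convex and $\sum\beta_n=\infty$, then every weak cluster point of $\{x_n\}$ lies in $F$;*

(iii) *if, in addition, $E=\ell_p$ or $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* Fix $u\in F$. Since $\|x\|\le\|u\|+\phi(u,x)^{1/2}$, Lemma 3.2 yields a constant $K'$ such that
$$1+\phi(u,S_{i,n}x)\le\big(1+K'\omega(\beta_n)\big)\big(1+\phi(u,x)\big)\tag{3.2}$$
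for all $i$, all $x$, and large $n$. This proves (i).

Let $x_{n,m}=x_n$, $x_{n,i-1}=S_{i,n}x_{n,i}$, and $d_n=\max_{1\le i\le m}\|x_{n,i}-T_ix_{n,i}\|$. The points $x_{n,i}$ are bounded by (3.2). Hence there is $C>0$ such that
$$\phi(u,U_nx_n)+\beta_nd_n^4/C\le\phi(u,x_n)+C\omega(\beta_n)\tag{3.3}$$
for large $n$. Moreover, $\|Jx_{n,i}-Jx_n\|\le m\beta_nd_n$. When $E$ is uniformly convex, admissibility therefore implies:

(∗) If $n_j\to\infty$ and $d_{n_j}\to0$, then $U_{n_j}x_{n_j}-x_{n_j}\to0$ and every weak cluster point of $\{x_{n_j}\}$ lies in $F$.

By (3.3), $\lim\phi(u,x_n)$ exists and $\sum\beta_nd_n^4<\infty$. Put $\theta_n=(\sum_{j\ge n}\beta_jd_j^4)^{1/4}+1/n$. Since $\sum\beta_n=\infty$, there is a first index $k(n)\ge n$ with $d_{k(n)}\le\theta_n$. Then
$$\|Jx_{k(n)}-Jx_n\|\le m\sum_{n\le j<k(n)}\beta_jd_j\le m\theta_n^{-3}\sum_{j\ge n}\beta_jd_j^4\le m\theta_n\to0.$$
Thus $x_{k(n)}-x_n\to0$, and (∗) gives (ii). Lemma 2.4 gives (iii). □

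The next proof follows the usual pattern for Halpern iterations; compare [3].

**Theorem 3.4.** *Let $E$ be uniformly convex, $\{T_i\}$ admissible, and $v\in E$. Suppose that $\alpha_n\in(0,1]$ and*
$$\sum\alpha_n=\infty,\qquad\alpha_n/\beta_n\to0,\qquad\omega(\beta_n)/\alpha_n\to0.$$
*Then every sequence given by (1.3) converges strongly to $Q_Fv$.*

*Proof.* We have $\omega(\beta_n)\to0$, so $\beta_n\le2$ eventually and $\alpha_n\to0$. Put $u=Q_Fv$ and $s_n=\phi(u,x_n)$. The function $f\mapsto\phi(u,J^{-1}f)$ is convex, with gradient $2(J^{-1}f-u)$. Convexity and (3.2) give
$$1+s_{n+1}\le\alpha_n\big(1+\phi(u,v)\big)+(1-\alpha_n/2)(1+s_n)$$
for large $n$. Thus $\{x_n\}$ is bounded, and (3.3) and (∗) hold as before. The gradient inequality gives
$$s_{n+1}\le(1-\alpha_n)\phi(u,U_nx_n)+2\alpha_n\langle x_{n+1}-u,Jv-Ju\rangle\le(1-\alpha_n)s_n+\alpha_nc_n$$
for large $n$, where
$$c_n=2\langle x_{n+1}-u,Jv-Ju\rangle+\frac{C\omega(\beta_n)}{\alpha_n}-\frac{\beta_nd_n^4}{2C\alpha_n}.$$
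Suppose that $c_{n_j}\ge c>0$ along a subsequence. Since $\beta_n/\alpha_n\to\infty$, we have $d_{n_j}\to0$. By (∗) and $\alpha_n\to0$, all weak cluster points of $\{x_{n_j+1}\}$ lie in $F$. The variational inequality for $Q_Fv$ then gives $\limsup c_{n_j}\le0$, a contradiction. Lemmas 2.2 and 2.1 finish the proof. □

## 4. Unbounded orbits in general spaces

In this section, we prove a converse of Theorem 3.3 (i) for nonincreasing step sizes.

We call $\{\beta_n\}$ *explosive in $E$* if there is a cutter mapping $T$ of type (P) with $\hat{\mathcal F}(T)=\mathcal F(T)=\{0\}$ such that some orbit of (1.2), with $m=1$ and $T_1=T$, satisfies $\|x_n\|\to\infty$.

A pair $(x,y)$ is a *$\beta$-step* if
$$\beta\langle x,Jx-Jy\rangle>\|Jx-Jy\|^2.$$
This property persists if $\beta$ is increased or if both vectors are multiplied by the same positive number. A *chain* on an interval $I\subset\mathbb N$ is a sequence such that $(z_n,z_{n+1})$ is a $\beta_n$-step for each $n\in I$. Its *factors* are the ratios $\|z_{n+1}\|/\|z_n\|$. Chains on adjacent intervals can be joined by rescaling whenever the two vectors at the junction have the same direction. We write $\Theta(I)=\sum_{n\in I}\beta_n$.

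**Lemma 4.1.** *If there is a chain on $\{n:n\ge n_0\}$ with $\|z_n\|\to\infty$, then $\{\beta_n\}$ is explosive. The mapping $T$ can be taken continuous if $J$ and $J^{-1}$ are continuous.*

*Proof.* Setting $z_n=(1+\beta_n)z_{n+1}$ for $n<n_0$ extends the chain to $\mathbb N$. Choose $\theta_n\in(1,2)$ inductively so that the points $x_n=\theta_nz_n$ are distinct and still form a chain. This is possible because the defining inequality is strict.

Put $h_n=(Jx_n-Jx_{n+1})/\beta_n\neq0$. There are disjoint closed balls $B_n$, centered at $x_n$ and of radius at most $1$, on which $\langle x,h_n\rangle>\|h_n\|^2$. Take continuous functions $\chi_n\colon E\to[0,1]$ which vanish off $B_n$ and satisfy $\chi_n(x_n)=1$. Define
$$Vx=Jx+\sum_n\chi_n(x)(h_n-Jx),\qquad T=I-J^{-1}V.$$
Convexity of the squared norm gives $\langle x,Vx\rangle\ge\|Vx\|^2$, which is (1.1) with $u=0$. In particular, $T0=0$.

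A bounded set meets only finitely many $B_n$. On such a set, $\langle x,Vx\rangle\ge\min\{\|x\|^2,c\}$ for some $c>0$. Hence $\hat{\mathcal F}(T)=\mathcal F(T)=\{0\}$. Since $Vx_n=h_n$, the sequence $\{x_n\}$ satisfies (1.2). □

**Lemma 4.2.** *Let $x,y$ be unit vectors, $\kappa=1-\langle x,Jy\rangle$, $\Delta=\|Jx-Jy\|$, and $0<\gamma<1$. Then the following hold:*

(i) *if $\beta\gamma>(\Delta+\gamma)^2$, then $(x,(1-\gamma)y)$ is a $\beta$-step;*

(ii) *if $\beta(\kappa-\gamma)>(\Delta+\gamma)^2$, then $(x,(1+\gamma)y)$ is a $\beta$-step.*

*Proof.* The functionals $Jx-(1-\gamma)Jy$ and $Jx-(1+\gamma)Jy$ have norm at most $\Delta+\gamma$. Their values at $x$ are at least $\gamma$ and $\kappa-\gamma$, respectively. □

In particular, $(x,(1-\gamma)x)$ is a $\beta$-step for all small $\gamma>0$. We call it an *idle step*. The next lemma shows that a chain can change direction at little cost.

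**Lemma 4.3.** *Let $I$ be a finite interval with $\Theta=\Theta(I)\ge52$, and let $x,y$ be unit vectors. There is a chain on $I$ from $x$ to a positive multiple of $y$ whose factors are less than $1$ and have product at least $1-26/\Theta$.*

*Proof.* By Lemma 2.3, there are unit vectors $y_n$, starting at $x$ and ending at $y$, with $\|Jy_n-Jy_{n+1}\|\le4\beta_n/\Theta$ for $n\in I$. Put $\gamma_n=26\beta_n/\Theta^2\le\beta_n/(2\Theta)$. Then
$$(4\beta_n/\Theta+\gamma_n)^2\le25\beta_n^2/\Theta^2<\beta_n\gamma_n.$$
Apply Lemma 4.2 (i), and note that $\sum_{n\in I}\gamma_n=26/\Theta$. □

**Theorem 4.4.** *If $\{\beta_n\}$ is nonincreasing and $\sum\omega_E(\beta_n/1200)=\infty$, then $\{\beta_n\}$ is explosive in $E$.*

*Proof.* If $\lim\beta_n>2$, take $T=0$. Otherwise, by Lemma 4.1, we may discard finitely many terms and assume $\beta_n\le3$. The numbers
$$\varepsilon_n=\sup\{\varepsilon\in(0,2]:1200\,\delta_E(\varepsilon)<\beta_n\varepsilon^2\}$$
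are well defined, since $\omega_E(\beta_n/1200)>0$ for every $n$. They are nonincreasing, and $\sum\beta_n\varepsilon_n^2=\infty$.

We first choose finite intervals $I_1<I_2<\cdots$ and numbers $e_k>0$ such that
$$e_k<\varepsilon_n\ \ (n\in I_k),\qquad\sum_k\frac1{\Theta(I_k)}<\infty,\qquad\sum_ke_k^2\,\Theta(I_k)=\infty.\tag{4.1}$$
If $\lim\varepsilon_n>0$, take $e_k$ constant and $\Theta(I_k)\ge2^k$. If $\varepsilon_n\to0$, consider the intervals $\{n:2^{-j}<\varepsilon_n\le2^{1-j}\}$, paired with the numbers $2^{-j}$. Keep those with $\Theta\ge2^j$. The others contribute a finite amount to $\sum\beta_n\varepsilon_n^2$, so (4.1) holds.

We may assume $\Theta(I_k)\ge156$ for all $k$. Split $I_k$ into an initial interval $I_k'$ and a final interval $I_k''$, with $\Theta(I_k)/3\le\Theta(I_k')\le\Theta(I_k)/2$. Let $b_n$ be the integer power of $2$ with $\beta_n/2<b_n\le\beta_n$.

We next construct a chain on $I_k''$. Put $l=\max I_k$. There are $\varepsilon\in(e_k,2]$ and $x,y$ in the unit ball such that
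$$\|x-y\|\ge\varepsilon,\qquad\|x+y\|>2-\beta_l\varepsilon^2/600.$$
Let $f$ and $h$ be unit functionals norming $x+y$ and $x-y$, respectively, and put $\tau_n=b_n\varepsilon/150$. For $n\in I_k''$,
$$\|f+\tau_nh\|+\|f-\tau_nh\|\ge\|x+y\|+\tau_n\varepsilon\ge2+\tau_n\varepsilon/2.\tag{4.2}$$
For $n\in I_k''\cup\{l+1\}$, put $M_n=\|f+(-1)^n\tau_nh\|$ and define the unit vector $y_n$ by $M_nJy_n=f+(-1)^n\tau_nh$. Then $\|Jy_n-f\|\le2\tau_n$, so $\|Jy_n-Jy_{n+1}\|\le4\tau_n$.

Suppose that $b_{n+1}=b_n$. Then $M_nJy_n+M_{n+1}Jy_{n+1}=2f$. Evaluating at $y_n$ and using (4.2) and $M_{n+1}\le2$, we obtain
$$1-\langle y_n,Jy_{n+1}\rangle\ge\tau_n\varepsilon/4.$$
Lemma 4.2 (ii) applies with $\gamma=\tau_n\varepsilon/8\le\tau_n/4$, because
$$\beta_n\tau_n\varepsilon/8\ge150\tau_n^2/8>(17\tau_n/4)^2.$$
The resulting factor is at least $1+\beta_ne_k^2/2400$.

Suppose instead that $b_{n+1}<b_n$. Since $4\tau_n<b_n/10$, Lemma 4.2 (i) applies with $\gamma=b_n/10$. At indices of this kind, the $b_n$ are distinct powers of $2$. Thus both $\sum b_n$ and $\sum\beta_n$, taken over all such indices, are finite.

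Finally, we join these chains. On $I_k'$, use Lemma 4.3 to reach the initial direction required on $I_k''$. Outside $\bigcup I_k$, use idle steps with $\gamma\le2^{-n}$. By (4.1), the factors less than $1$ have a positive product, while those greater than $1$ have an infinite product. Hence $\|z_n\|\to\infty$, and Lemma 4.1 applies. □

Call $\{\beta_n\}$ *stable* if all orbits of (1.2) are bounded for all admissible families.

**Corollary 4.5.** *The following hold:*

(i) *$E$ is 2-uniformly convex if and only if some constant sequence is stable;*

(ii) *$E$ is uniformly convex if and only if some nonincreasing sequence with $\sum\beta_n=\infty$ is stable.*

*Proof.* We use Theorems 3.3 (i) and 4.4. For (i), note that $E$ is 2-uniformly convex exactly when $\omega_E(\beta)=0$ for some $\beta>0$.

If $E$ is not uniformly convex, then there is $c>0$ with $\omega_E(\beta)\ge c\beta$ for all $\beta$, so no sequence as in (ii) is stable. If $E$ is uniformly convex, then $\omega_E(\beta)/\beta\to0$ as $\beta\downarrow0$. Choose decreasing $c_k\in(0,1]$ with $\omega_E(c_k)\le2^{-k}c_k$, and repeat each $c_k$ exactly $\lceil1/c_k\rceil$ times. □

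## 5. A characterization of step sizes in $\ell_p$

In this section, we remove the constant factor and the monotonicity assumption in $\ell_p$. We first find one expanding step in the plane. Tensor products then allow us to combine such steps in any order.

**Lemma 5.1.** *There is $c>0$, depending only on $p$, with the following property. If $\omega_p(\beta)>0$, then $\ell_p^2$ contains a $\beta$-step $(\xi,\eta)$ with $\|\xi\|=1$ and $\|\eta\|\ge1+c\min\{1,\omega_p(\beta)\}$.*

*Proof.* Since steps persist when $\beta$ increases, it suffices to treat small positive values of $\omega_p(\beta)$. In $X_p$, apply Lemma 4.2 (ii) to the unit vectors $J^{-1}(1,\pm\tau)/N(\tau)$. For these vectors,
$$\kappa=2\tau y(\tau)/N(\tau)^2,\qquad\Delta=2\tau/N(\tau).$$

If $p>2$, choose $\tau\le1$ with $\tau^{2-q}=\beta/13$, and let $\gamma=\tau^q/2$. By (2.2), $\kappa\ge\tau^q$. Hence
$$\beta(\kappa-\gamma)\ge13\tau^2/2>(5\tau/2)^2\ge(\Delta+\gamma)^2.$$
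Since $q/(2-q)=p/(p-2)$, the number $\gamma$ is a constant multiple of $\omega_p(\beta)$.

If $p<2$, write $\beta=2(p-1)+\varepsilon$ with $0<\varepsilon\le1$. By (2.2),
$$\beta\kappa-\Delta^2=\frac{2\tau^2}{N(\tau)^2}\big((q-1)\varepsilon+O(\tau^2)\big).$$
Taking $\tau^2$ to be a small fixed multiple of $\varepsilon$ makes this at least $c'\varepsilon^2$, for some constant $c'\in(0,1]$. The choice $\gamma=c'\varepsilon^2/9$ works, because $\beta+2\Delta+\gamma\le8$. □

**Theorem 5.2.** *Let $L_p$ be infinite dimensional. Every positive sequence with $\sum\omega_p(\beta_n)=\infty$ is explosive in $L_p$, and the mapping $T$ can be taken continuous.*

*Proof.* For each $n$, choose a $\beta_n$-step $(\xi_n,\eta_n)$ in $\ell_p^2$ with $\|\xi_n\|=1$. Use Lemma 5.1 if $\omega_p(\beta_n)>0$, and an idle step with $\|\eta_n\|\ge1-2^{-n-1}$ otherwise. Then $\prod\|\eta_n\|=\infty$, and every finite subproduct is at least $1/2$.

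The hypothesis also implies $\sum\beta_n=\infty$. We can therefore partition $\mathbb N$ into finite intervals $I_1<K_1<I_2<K_2<\cdots$ such that
$$\Theta(I_k)\ge52,\qquad\prod_{n\in K_k}\|\eta_n\|\ge4.$$

For vectors $a,b$ in finite dimensional $\ell_p$ spaces, write $a\otimes b=(a_ib_j)_{i,j}$. Then
$$\|a\otimes b\|=\|a\|\|b\|,\qquad J(a\otimes b)=Ja\otimes Jb,$$
and the dual norm and the pairing are multiplicative as well. Tensoring both members of a $\beta$-step with a nonzero vector $a$ thus multiplies both sides of the defining inequality by $\|a\|^2$.

Consequently, if $K_k=\{j,\dots,l\}$, the vectors
$$z_n=\eta_j\otimes\cdots\otimes\eta_{n-1}\otimes\xi_n\otimes\cdots\otimes\xi_l\qquad(j\le n\le l+1)$$
form a chain on $K_k$ with factors $\|\eta_n\|$. Transfer it to $L_p$ by means of disjointly supported unit vectors.

Join these chains by applying Lemma 4.3 on the intervals $I_k$. Over each $I_k\cup K_k$, the norm at least doubles, and it never falls below one quarter of its value at the start of $I_k$. Lemma 4.1 gives the conclusion. □

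We now obtain the main result.

**Theorem 5.3.** *Let $1<p<\infty$, $p\neq2$, and let $\{\beta_n\}$ be any sequence of positive numbers. The following are equivalent:*

(i) *for every admissible family on $\ell_p$, every orbit of (1.2) converges weakly to a point of $F$;*

(ii) *the same holds for every admissible family consisting of one continuous mapping with $F=\{0\}$;*

(iii) *$\sum\beta_n=\infty$ and $\sum\omega_p(\beta_n)<\infty$.*

*Proof.* Theorem 3.3 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). Theorem 5.2 gives $\sum\omega_p(\beta_n)<\infty$.

Suppose that $\sum\beta_n<\infty$. Choose $\theta\in(0,1)$ with $\theta\sup\beta_n<1$, and let $T=(1-\theta)I$. Then $x_{n+1}=(1-\theta\beta_n)x_n$. This sequence has a nonzero limit whenever $x_1\ne0$, contrary to (ii). □

## 6. Examples with subgradient projections

The mappings constructed so far depend on $\{\beta_n\}$. In this section, we show that one subgradient projection suffices for all regular step size sequences.

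Let $g\colon E\to\mathbb R$ be Lipschitz and convex with $\{g\le0\}\ne\emptyset$, and let $P$ be a subgradient projection of $g$ in the sense of [5, Section 5]. By [5, Lemma 5.1], $\{P\}$ is admissible and $\mathcal F(P)=\{g\le0\}$. At every point where $g$ is positive and differentiable,
$$J(x-Px)=\frac{g(x)}{\|\nabla g(x)\|^2}\nabla g(x).\tag{6.1}$$
Define $g_p$ on $X_p$ by
$$g_p(s,y)=\begin{cases}|y|+(|s|^3+|y|^3)^{1/3}-s&(p<2);\\ (s^2+y^2)^{1/2}-s&(p>2).\end{cases}$$
Identify $X_p$ with the span of two disjointly supported unit vectors $e_1,e_2\in L_p$. Extend $g_p$ to $L_p$ by composing it with the projection $x\mapsto\langle x,Je_1\rangle e_1+\langle x,Je_2\rangle e_2$. Let $P$ be any subgradient projection of this extension, and put $v=(1,0)\in\mathcal F(P)$.

**Theorem 6.1.** *Let $m=1$ and $T_1=P$. Suppose that $\{\beta_n\}$ is nonincreasing and*
$$\beta_{n+1}/\beta_n\to1,\qquad\omega_p(\beta_n)\to0,\qquad\sum\omega_p(\beta_n)=\infty.$$
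*Then the following hold:*

(i) *some orbit of (1.2) satisfies $\|x_n\|\to\infty$;*

(ii) *if $\alpha_n\in[0,1)$ and $\alpha_n=O(\omega_p(\beta_n))$, then some orbit of (1.3) does not converge weakly to $Q_Fv=v$.*

*Proof.* We treat both parts together, taking $\alpha_n=0$ for (i). For $x=J^{-1}(1,\tau)$ with $\tau>0$, write $J(x-Px)=(-A(\tau),B(\tau))$. Since $\partial_sg_p\le0$, we have $A\ge0$.

Let $\tau\downarrow0$ and $y=y(\tau)$. If $p<2$, then
$$g_p=y+\tfrac13y^3+o(y^3),\qquad\partial_sg_p\sim-\tfrac23y^3,\qquad\partial_yg_p=1+y^2+o(y^2).$$
By (6.1), $A\sim\frac23y^4$ and $B=y-\frac23y^3+o(y^3)$. Hence (2.2) gives $c_0>0$ such that
$$A(\tau)\sim\tfrac23(q-1)^4\tau^4,\qquad B(\tau)=(q-1)\tau-(c_0+o(1))\tau^3.\tag{6.2}$$
If $p>2$, then $g_p\sim y^2/2$, $\partial_sg_p\sim-y^2/2$, and $\partial_yg_p\sim y$. With $\nu=q-1\in(0,1)$, we get
$$A(\tau)\sim\tau^{2\nu}/4,\qquad B(\tau)\sim\tau^\nu/2.\tag{6.3}$$

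Start at $Jx_1=(1,\tau_1)$ with $\tau_1>0$. Write $Jx_n=(r_n,t_n)$ and $\tau_n=|t_n|/r_n$. As long as $\tau_n>0$, homogeneity and symmetry give
$$r_{n+1}=\alpha_n+(1-\alpha_n)r_n\big(1+\beta_nA(\tau_n)\big)\ge1,\tag{6.4}$$
$$\tau_{n+1}=\frac{|\beta_nB(\tau_n)-\tau_n|}{1+\beta_nA(\tau_n)+\alpha_n/((1-\alpha_n)r_n)}.\tag{6.5}$$
The hypotheses imply $\omega_p(\beta_n)>0$ for all $n$. Thus, for each fixed $n$, the quantity $\beta_nB(\tau)-\tau$ is positive for small $\tau$ and tends to $0$ with $\tau$. Given any $n_0$, we can therefore make $\tau_1,\dots,\tau_{n_0}$ positive and as small as we wish.

We claim that $\tau_1$ can be chosen so that all $\tau_n$ are positive and
$$\beta_nA(\tau_n)\ge c\,\omega_p(\beta_n)\tag{6.6}$$
for some $c>0$ and all large $n$.

*The case $p<2$.* Here $\varepsilon_n=\beta_n-2(p-1)$ decreases to $0$, and $\alpha_n=O(\varepsilon_n^2)$. By (6.2), (6.5), and $q-1>1$, there are $C\ge1$, $\bar\tau>0$, and $n_0$ such that
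$$\tau_n(1+\varepsilon_n-C\tau_n^2)\le\tau_{n+1}\le\tau_n(1+q\varepsilon_n-\tau_n^2/C)$$
whenever $n\ge n_0$ and $0<\tau_n\le\bar\tau$. We may arrange that $C\bar\tau^2\le1/2$, that $q\varepsilon_{n_0}\le\bar\tau^2/(4C)$, and that $0<\tau_{n_0}\le\bar\tau$.

If $\tau_n\le\bar\tau/2$, then $\tau_{n+1}\le2\tau_n$. If $\bar\tau/2<\tau_n\le\bar\tau$, then $\tau_{n+1}\le\tau_n$. So $\tau_n\le\bar\tau$ for all $n\ge n_0$. Moreover, $\tau_{n+1}\ge\tau_n/2$ always, and $\tau_{n+1}\ge\tau_n$ when $C\tau_n^2\le\varepsilon_n$. By induction,
$$\tau_n^2\ge\min\{\tau_{n_0}^2,\ \varepsilon_n/(4C)\}.$$
Together with (6.2), this proves (6.6).

*The case $p>2$.* Put $\lambda_n=(\beta_n/2)^{1/(1-\nu)}$ and $w_n=\tau_n/\lambda_n$. By (6.3) and (6.5),
$$w_{n+1}=(1+o(1))\,\big|(1+o(1))w_n^\nu-w_n\big|$$
as $n\to\infty$, uniformly for $0<w_n\le1$. Choose $W$ with $\max_{0\le w\le1}(w^\nu-w)<W<1$, and put $k=(1-W^{1-\nu})/2$. There is $n_0$ such that, for $n\ge n_0$,
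$$0<w_n\le W\quad\Longrightarrow\quad kw_n^\nu\le w_{n+1}\le W.$$
Arrange that $0<w_{n_0}\le W$. Then $\min\{w_{n_0},k^{1/(1-\nu)}\}\le w_n\le W$ for all $n\ge n_0$. Since $(1+\nu)/(1-\nu)=p/(p-2)$, the estimate (6.6) follows from (6.3).

In both cases, (6.4) and (6.6) give
$$r_{n+1}-r_n\ge\tfrac c2\,\omega_p(\beta_n)-\alpha_n(r_n-1)$$
for large $n$. If all $\alpha_n$ vanish, then $\|x_n\|\ge r_n\to\infty$, which proves (i).

For (ii), note that the orbit lies in a plane. Weak convergence to $v$ would therefore imply $r_n\to1$. The last inequality would then give $r_{n+1}-r_n\ge c\,\omega_p(\beta_n)/4$ eventually, contradicting $\sum\omega_p(\beta_n)=\infty$. □

**Corollary 6.2.** *Let $E=L_p$, $0<a\le1$, $b>0$, and $\alpha_n=(n+1)^{-a}$. Put $\beta_n=2(p-1)+n^{-b}$ if $p<2$, and $\beta_n=n^{-b}$ if $p>2$. Then (1.3) converges strongly to $Q_Fv$ for all admissible families and all $x_1,v\in E$ if and only if*
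$$a<2b\quad(p<2),\qquad b<a<\frac{bp}{p-2}\quad(p>2).$$
*Outside this range, convergence already fails for one subgradient projection of a Lipschitz convex function.*

*Proof.* Sufficiency follows from Theorem 3.4. If the upper bound on $a$ fails, then $\alpha_n\le\omega_p(\beta_n)$, and Theorem 6.1 (ii) applies.

It remains to consider $p>2$ and $a\le b$, in which case $\beta_n\le2\alpha_n$. Take $T=0$, which is the subgradient projection of the norm, and let $x_1=v\ne0$. Then $x_n=c_nv$, where
$$c_{n+1}-c_n=\alpha_n-(\alpha_n+\beta_n-\alpha_n\beta_n)c_n.$$
If $c_n\to0$, the right side is eventually at least $\alpha_n/2$. This contradicts $\sum\alpha_n=\infty$. □
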